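# Radial generalised Pareto limits and return sets in high and infinite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric methods call an observation extreme when its radius is large given its direction. We study this notion as the number $d$ of variables grows. For any process with finite-dimensional densities, adding variables can only reduce the share of a radially increasing event that falls outside a quantile set. On Laplace margins the loss is complete for the usual non-differentiable Gaussian, Student-$t$, Brown–Resnick and inverted Brown–Resnick fields. The direction of the field determines its radius, no radial generalised Pareto limit exists in function space, and leaving a quantile set becomes independent of the field.

We then locate the breakdown for Gaussian copulas on Laplace margins, with smallest correlation eigenvalue at least $e^{-\sqrt d}$. An exceedance of the maximum with return period $T$ receives a radial return period of only $\exp\{O_P(1+\log^2T/d)\}$. When $d\gg\log^2T$, it is asymptotically no more likely to leave a quantile set than an ordinary observation. Both orders are sharp. In contrast, for every sample-continuous inverted max-stable process on a compact set, on exponential margins, we prove a radial exponential Poisson limit in function space, uniformly over all sets of sites.

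## 1 Introduction

Floods, storms and heatwaves are recorded at many sites, and an assessment of their risk should not deteriorate when the monitoring network is refined. Regular variation meets this requirement through its functional version (de Haan and Ferreira, 2006; Ferreira and de Haan, 2014). However, it describes joint extremes only under asymptotic dependence.

The geometric approach covers a wider range of dependence structures. It standardises the margins to be light-tailed and models the radius of a vector given its direction (Nolde and Wadsworth, 2022; Mackay and Jonathan, 2023; Wadsworth and Campbell, 2024). Papastathopoulos, De Monte, Campbell and Rue (2023), henceforth PDCR, gave this approach a Poisson limit, a family of radial generalised Pareto laws, and return sets based on conditional quantiles of the radius. Their construction needs only a norm. They contrast it with transport-based quantiles, whose uniform reference law may not exist in more general metric spaces.

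PDCR compute with $d=2$ and $d=3$. Much subsequent work aims to raise the dimension (Campbell and Wadsworth, 2024; Murphy-Barltrop et al., 2024; De Monte et al., 2025; Papastathopoulos and Wadsworth, 2026) or to reach spatial fields (Kakampakou and Wadsworth, 2025; Campbell et al., 2026). To our knowledge, the radial limit theory behind these methods is available only for fixed $d$.

In this paper we let $d$ grow, and obtain four results.

1. For any process with finite-dimensional densities, quantile sets become less sensitive to a radially increasing event as sites are added. We identify the limit (Theorem 1).
2. On Laplace margins, they lose all sensitivity for any field with constant local roughness and a positive analytic marginal density (Theorem 2). This covers standard models of both dependence classes.
3. A finite-dimensional inequality quantifies the loss for Gaussian copulas and for densities that are log-concave along rays (Theorem 3). For maxima under Gaussian copulas that are not nearly singular, the loss is complete once $d\gg\log^2T$.
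4. For sample-continuous inverted max-stable processes on exponential margins, the Poisson limit of PDCR holds in function space, uniformly over sets of sites (Theorem 4).

Thus the inverted Brown–Resnick process has a dimension-free radial theory on exponential margins and none on Laplace margins, although in the upper tail the two scales differ only by $\log 2$.

Several earlier ideas enter our arguments. Conditioning on the direction is Fisher's (1934) conditional inference for a scale parameter. The recovery of the scale of a Gaussian process from one path is classical (Baxter, 1956; Stein, 1999), as is the loss of power of omnibus tests in high dimension (Ingster and Suslina, 2003). Radial concentration for log-concave laws appears in Bobkov (2003) and Klartag (2007). The gamma mixture in Theorem 4 is known for bivariate extreme value copulas (Ghoudi et al., 1998). We derive it by the scaling argument of Møller and Zuyev (1996), applied to the extremal functions of Dombry and Eyi-Minko (2013). The main additional steps are to obtain radial concentration conditionally on a rare event and without log-concavity, and to bound all exponential moments of the number of extremal functions.

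Section 2 presents the results, Section 3 their implications for inference, and Section 4 the remaining questions. Proofs are in the Appendix.

## 2 Theory

### 2.1 Notation and background

Let $X\in\mathbb R^d$ have a density, and write $R=\|X\|$ and $W=X/\|X\|$. The *radial rank* and *radial return period* of $X$ are
$$U=F_{R\mid W}(R\mid W),\qquad T_{\rm rad}=1/(1-U).$$
The rank is uniform on $(0,1)$ and independent of $W$. It does not depend on the norm. Up to null sets, the quantile set $\mathcal Q_q$ of PDCR is $\{U\le q\}$, and their return set with period $T$ is $\{T_{\rm rad}>T\}$. Their Poisson limit assumes that there are functions $a_n>0$ and $b_n$ such that, for almost every $w$,
$$n\,\mathbb P\{R>b_n(w)+a_n(w)z\mid W=w\}\to\{1+\xi(w)z\}_+^{-1/\xi(w)}.\tag{1}$$

Now let $X=(X_1,X_2,\dots)$ be a random sequence with $R_0=|X_1|>0$ almost surely. For $d\le\infty$, let $\mathcal W_d$ be the $\sigma$-field generated by $X_j/R_0$, $j\le d$. Let $F_d$ be the conditional distribution function of $R_0$ given $\mathcal W_d$. The radial rank of $(X_1,\dots,X_d)$ is then $U_d=F_d(R_0)$.

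**Definition 1.** The sequence $X$ is *radially degenerate* if $F_\infty$ is almost surely a point mass. It is *radially diffuse* if $F_\infty$ is almost surely continuous.

For a continuous field on a compact set, we apply this definition along a dense sequence of sites. Then $\mathcal W_\infty$ is generated by $X/\sup|X|$, so the choice of sequence is immaterial.

### 2.2 Refining the set of sites

Call a Borel set $B$ *radially increasing* if $cx\in B$ whenever $x\in B$ and $c>1$. Let $\zeta$ be uniform on $(0,1)$ and independent of $X$, and put
$$U_\infty=F_\infty(R_0-)+\zeta\{F_\infty(R_0)-F_\infty(R_0-)\}.$$

**Theorem 1.** *Suppose that all finite-dimensional distributions of $X$ have densities, and let $q\in(0,1)$.*

*(i) Let $E=\{(X_1,\dots,X_k)\in B\}$ have positive probability, with $B$ radially increasing. Then $\mathbb P(U_d>q\mid E)$ is non-increasing in $d\ge k$.*

*(ii) For every $E\in\sigma(X)$ of positive probability, $\mathbb P(U_d>q\mid E)\to\mathbb P(U_\infty>q\mid E)$.*

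*(iii) This limit equals $1-q$ for all $q$ and $E$ if and only if $X$ is radially degenerate. If $X$ is radially diffuse, then $U_d\to U_\infty$ almost surely.*

See Appendix A.1 for the proof. In the degenerate case, even an arbitrarily severe event such as $\{\sup X>u\}$ lies inside $\mathcal Q_q$ with limiting conditional probability $q$.

### 2.3 Radial degeneracy on Laplace margins

Let $Y$ be a continuous field on a compact set $\mathcal D\subset\mathbb R^m$. Suppose that $\mathcal D$ contains a line segment, which we identify with $[0,1]$.

**Assumption 1.** The variables $Y(s)$ share a density that is positive and real-analytic on $\mathbb R$. There are constants $m_j>0$ and a random variable $S\in(0,\infty)$ such that, for each $s\in[0,1)$,
$$\frac1k\sum_{j\le k}\frac{\{Y(s+2^{-j})-Y(s)\}^2}{m_j}\to S\quad\text{almost surely}.\tag{2}$$
Terms with $s+2^{-j}>1$ are omitted.

In words, the local roughness of the field may be random, but it is the same at every point of the segment.

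**Theorem 2.** *Under Assumption 1, the field $X$ obtained by transforming $Y$ to standard Laplace margins is radially degenerate. In particular, with $R=\sup|X|$ and $W=X/R$, convergence (1) fails for every choice of norming functions.*

The theorem and the following examples are proved in Appendix A.2. In the examples, $G$ is a continuous centred Gaussian field with stationary increments. Its variogram along the segment, $\gamma(t)=\operatorname{Var}\{G(s+t)-G(s)\}$, satisfies
$$\gamma(t)\sim\sigma^2t^\alpha\ \ (t\downarrow0),\qquad|\gamma'(t)|\le Ct^{\alpha-1}\ \ (0<t\le1),\tag{3}$$
with $\sigma>0$ and $0<\alpha<2$. This includes the power and powered exponential families with exponent below 2.

**Example 1.** If $G$ is stationary, Assumption 1 holds for $G$. It also holds for the Student-$t$ field $G/(\chi^2_\nu/\nu)^{1/2}$, where $\chi^2_\nu$ is independent of $G$.

**Example 2.** Let $Z$ be the Brown–Resnick field generated by $G$, on unit Fréchet margins. Assumption 1 holds for $\log Z$ and $-\log Z$. These fields have the Brown–Resnick and inverted Brown–Resnick copulas.

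### 2.4 The critical dimension

We now let the dimension and the rarity of the event vary together. A *risk functional* is a measurable, 1-homogeneous map $\psi:\mathbb R^d\to[0,\infty)$ such that $\psi(c_1x_1,\dots,c_dx_d)$ is non-decreasing in each $c_j>0$. Examples are the maximum, minimum and sum of the positive parts of the coordinates.

An event $E=\{\psi(X)>u\}$ with $u\ge0$ and $\mathbb P(E)>0$ has *elasticity at most $\Lambda$* if
$$\mathbb P\{\psi(X)>ue^{-t}\}\le e^{\Lambda t}\,\mathbb P(E),\qquad t\ge0.\tag{4}$$
For example, on Laplace or exponential margins, $\{X_1>u\}$ has elasticity at most $u$.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $d\ge2$, and suppose that one of these conditions holds.*

*(a) The density of $X$ is log-concave along each ray from the origin. In this case put $\beta=0$.*

*(b) The vector $X$ has standard Laplace margins and a Gaussian copula, whose correlation matrix has smallest eigenvalue $\lambda>0$. In this case put $\beta=\log(1/\lambda)$.*

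*Let $E=\{\psi(X)>u\}$ have elasticity at most $\Lambda$. Then, for every Borel set $B\subset(0,1)$, of Lebesgue measure $|B|$,*
$$\mathbb P(U\in B\mid E)\le e^{\Lambda t}|B|+Ke^{-dt^2/K}\qquad\text{whenever}\quad K(\Lambda+\beta)/d\le t\le1.\tag{5}$$

See Appendix A.3 for the proof. Case (a) contains every log-concave law, and every density proportional to $e^{-g}$ for a gauge function $g$, convex or not. In particular, it contains the asymptotically dependent Hüsler–Reiss model
$$X=\varepsilon\mathbf 1+(0,G_2,\dots,G_d),$$
where $\varepsilon$ is standard exponential and independent of the non-singular Gaussian vector $(G_2,\dots,G_d)$.

In case (b), the dependence enters only through $\log(1/\lambda)/d$. Strong correlation between neighbouring sites therefore gives almost no protection. For a Matérn field on regular grids in a fixed domain, $\lambda$ decays only polynomially in $d$ (Wendland, 2005, Chapter 12).

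**Corollary 1.** *Consider a sequence of models as in Theorem 3(b). Let $E=\{\max_{j\in A}X_j>u\}$, where $A\subset\{1,\dots,d\}$ is non-empty and $\mathbb P(E)=1/T\to0$. The following hold conditionally on $E$.*

*(i) If $d\log(2d/\lambda)=o(\log T)$, then $\log T_{\rm rad}/\log T\to1$ in probability.*

*(ii) If $\lambda\ge e^{-\sqrt d}$, then $\log T_{\rm rad}=O_P(1+\log^2T/d)$. In particular, $\log T_{\rm rad}/\log T\to0$ in probability if also $d/\log T\to\infty$.*

*(iii) If $\lambda\ge e^{-\sqrt d}$ and $d/\log^2T\to\infty$, then the law of $U$ converges in total variation to the uniform law.*

The proof is in Appendix A.4. The next example shows that the orders in (ii) and (iii) cannot be improved.

**Example 3.** Independent Laplace variables satisfy both (a) and (b). Here $\|X\|_1$ is gamma with shape $d$ and independent of $W$. Conditioning on $E=\{X_1>u\}$, with $u>0$, shifts its law by exactly $u$. If $d\to\infty$ and $u/\sqrt d\to\tau$, the central limit theorem gives
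$$\mathbb P(U>q\mid E)\to\Phi\{\tau-\Phi^{-1}(q)\}.$$
If $\sqrt d\ll u\ll d$, moderate deviations for the gamma law give $\log T_{\rm rad}\sim u^2/(2d)$ in probability.

### 2.5 A dimension-free Poisson point process limit

Let $\mathcal D$ be a compact metric space. Let $V\ge0$ be a continuous field with $\mathbb EV(s)=1$ and $\mathbb E\sup V<\infty$. Let $\{(\Gamma_i,V_i)\}$ be a Poisson process on $(0,\infty)\times C(\mathcal D)$ with intensity $dy\,\mathbb P_V(dv)$, and put
$$Z(s)=\max_i V_i(s)/\Gamma_i,\qquad X=1/Z.$$
Every sample-continuous max-stable field with unit Fréchet margins has this representation (de Haan and Ferreira, 2006, Chapter 9). The inverted max-stable field $X$ has standard exponential margins (Wadsworth and Tawn, 2012).

For a non-empty closed set $A\subset\mathcal D$, finite or not, let $X_A$ be the restriction of $X$ to $A$. Define a norm on $C(A)$, and the associated radius and direction, by
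$$g_A(x)=\mathbb E\sup_{s\in A}|x(s)|V(s),\qquad R_A=g_A(X_A),\qquad W_A=X_A/R_A.$$
Let $N_A$ be the number of functions $V_i/\Gamma_i$ that equal $Z$ somewhere on $A$. Let $b_n(W_A)$ be the conditional $(1-1/n)$-quantile of $R_A$ given $W_A$.

**Theorem 4.** *The following hold for every such field.*

*(i) Given $(W_A,N_A)$, the radius $R_A$ is gamma with shape $N_A$ and unit rate. Moreover, $N_A\le N_{\mathcal D}$ and $\mathbb Ec^{N_{\mathcal D}}<\infty$ for every $c>1$.*

*(ii) For independent copies $(R_{A,i},W_{A,i})$ and any $z_0\in\mathbb R$, restrict*
$$\sum_{i=1}^n\delta\big[R_{A,i}-b_n(W_{A,i}),\,W_{A,i}\big]$$
*to $\{z>z_0\}$. Its total variation distance from the Poisson process on that set with intensity $e^{-z}dz\,\mathbb P_{W_A}(dw)$ tends to zero, uniformly in $A$. Also, $b_n(W_A)/\log n\to1$ in probability, uniformly in $A$.*

*(iii) Let $E$ be an event determined by $X_A$ and increasing for the pointwise order, with $\mathbb P(E)=1/T$. Conditionally on $E$, the radial return period of $X_A$ satisfies $\log T_{\rm rad}/\log T\to1$ in probability as $T\to\infty$, uniformly in $A$ and $E$.*

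See Appendix A.5 for the proof. In the supremum norm, (ii) is the limit of PDCR with $\xi=0$ and scale $1/g_A(w)$. Their identification of the radial scale with the reciprocal of the gauge therefore persists in function space.

For Brown–Resnick fields, we can also determine all analytic standardisations to $(0,\infty)$ that are radially diffuse. The proof is in Appendix A.6.

**Corollary 2.** *Let $Z$ be as in Example 2, and let $h:\mathbb R\to(0,\infty)$ be a real-analytic bijection whose derivative never vanishes. Then $h(\log Z)$ is radially diffuse if and only if it equals $aZ^p$ for some $a>0$ and $p\ne0$.*

## 3 Implications for statistical inference

PDCR estimate the probability of a rare event by splitting it at the boundary of $\mathcal Q_q$. The radial model handles the outer part, and the inner part is estimated from counts of observations. As they note, this suits events whose inner part is small.

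Under Corollary 1(iii), the inner part carries asymptotically a fraction $q$ of the probability. Exact knowledge of the distribution beyond the threshold would then account for only a fraction $1-q$ of the risk. The effect is visible in moderate dimensions. In Example 3 with $d=100$ and $T=10^4$, about four fifths of the event lies inside $\mathcal Q_{0.95}$.

Goodness-of-fit checks for the radial law cannot reveal this loss, since the true ranks are uniform and independent of the direction in every dimension. A more direct check is the proportion of the largest observed values of a risk functional that fall outside the fitted quantile set. By Theorem 1(i), for a radially increasing event involving only some sites, the population version of this proportion never decreases when the other sites are removed.

## 4 Discussion

Conditioning on the direction is useful only if the direction leaves the radius uncertain. For the fields of Theorem 2, local roughness reveals the radius completely. For inverted max-stable fields on exponential margins, a dilation acts only on the levels of finitely many extremal functions. Their number then replaces $d$ as the effective dimension.

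Our results concern population quantile sets and their complements. They do not cover the return sets that PDCR build from other directional reference measures. For polynomially decaying $\lambda$, a logarithmic gap remains between parts (i) and (ii) of Corollary 1. For Student-$t$ and max-stable Brown–Resnick fields on Laplace margins, we prove degeneracy but do not determine the critical dimension.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

(i) Let $p_d=\mathbb P(E\mid\mathcal W_d)$. Given $\mathcal W_d$, the event $E$ is an upper half-line for $R_0$, and $F_d$ is continuous. Hence $E=\{U_d>1-p_d\}$ almost surely, and
$$\mathbb P(U_d>q,\,E)=\mathbb E\min(p_d,1-q).$$
The sequence $p_d$ is a martingale, so Jensen's inequality gives the claim.

(ii) Write $F=F_\infty$. By martingale convergence, almost surely $F_d(r)\to F(r)$ for all rational $r$. Therefore
$$F(R_0-)\le\liminf U_d\le\limsup U_d\le F(R_0).\tag{A.1}$$
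Let $I$ be a weak limit point of $\mathbf 1\{U_d\le q\}$ in $L^2(\sigma(X))$. Since $U_d$ is uniform and independent of $\mathcal W_d$, we have $\mathbb E(I\mid\mathcal W_\infty)=q$. Since $\mathbb P(|U_d-q|\le\epsilon)\le2\epsilon$, (A.1) gives $I=1$ on $\{F(R_0)\le q\}$ and $I=0$ on $\{F(R_0-)\ge q\}$.

On the remaining event, $R_0=F^{-1}(q)$. There $X$, and hence $I$, agrees with a $\mathcal W_\infty$-measurable variable, so the constraint $\mathbb E(I\mid\mathcal W_\infty)=q$ fixes the value of $I$. These properties therefore determine $I$. The variable $\mathbb P(U_\infty\le q\mid X)$ has all of them, because the randomised rank $U_\infty$ is uniform and independent of $\mathcal W_\infty$. This proves weak convergence in $L^2$, and hence (ii).

(iii) Given $X$, the variable $U_\infty$ is uniform on $[F(R_0-),F(R_0)]$. It is independent of $X$ exactly when this interval is almost surely $[0,1]$, which is degeneracy. The diffuse case follows from (A.1). ∎

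### A.2 Proof of Theorem 2 and Examples 1 and 2

Write $Y=H(X)$, where $H=F_Y^{-1}\circ F_L$ and $F_L$ is the Laplace distribution function. The function $H$ is continuously differentiable with $H'>0$. It is real-analytic on each of $(-\infty,0)$ and $(0,\infty)$.

Draw $\tilde R_0$ from $F_\infty$, conditionally independently of $R_0$ given $\mathcal W_\infty$, and put $c=\tilde R_0/R_0$. Then $cX$ has the law of $X$. It suffices to show that $c=1$ almost surely.

The field $\tilde Y=H(cX)$ has the law of $Y$. Thus, almost surely, (2) holds at all rational $s$ for both $Y$ and $\tilde Y$, with limits $S$ and $\tilde S$. By the chain rule,
$$\tilde S=\left[\frac{cH'\{cX(s)\}}{H'\{X(s)\}}\right]^2S\qquad\text{for all rational }s\in[0,1).\tag{A.2}$$

Fix a realisation. Since $S>0$, the continuous path $X$ is not constant on $[0,1]$. By (A.2), the ratio $H'(cx)/H'(x)$ is constant on an interval within one of the two half-lines. By analyticity it is constant on that half-line, and letting $x\to0$ shows that the constant is 1.

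Suppose that $c\ne1$. Iterating $H'(cx)=H'(x)$ towards the origin shows that $H'$ is constant on the half-line. The density of $Y(s)$ then has the form $ae^{by}$ on one side of its median. By analyticity it has this form on all of $\mathbb R$, which contradicts integrability. Hence $c=1$.

The left side of (1) now takes only the values $0$ and $n$. At $z=0$ its limit would have to be 1, so (1) fails. ∎

*Example 1.* Put $m_j=\gamma(2^{-j})$ and $\eta_j=\{G(s+2^{-j})-G(s)\}/\sqrt{m_j}$. For $t\le t'/2$, the increments from $s$ of lengths $t$ and $t'$ have covariance
$$\tfrac12\{\gamma(t)+\gamma(t')-\gamma(t'-t)\}=O\{t^\alpha+t\,(t')^{\alpha-1}\}.$$
Hence $|\operatorname{Cov}(\eta_i,\eta_j)|\le C2^{-|i-j|\min(\alpha,2-\alpha)/2}$. The covariances of the $\eta_j^2$ also decay geometrically, and the strong law gives (2) with $S=1$. For the Student-$t$ field, $S=\nu/\chi_\nu^2$. Normal and Student densities are positive and analytic.

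*Example 2.* Along the segment,
$$\log Z(s)=\max_i\{G_i(s)-G_i(0)-\gamma(s)/2-\log\Gamma_i\},$$
where the $G_i$ are independent copies of $G$. Only finitely many terms contribute (see A.5), and at a fixed $s$ the maximiser is almost surely unique. So $\log Z$ coincides near $s$ with one term. By (3), the increments of $\gamma$ over length $t$ are $O(t^{\min(\alpha,1)})=o(t^{\alpha/2})$. Thus (2) holds with $S=1$. The Gumbel density is positive and analytic.

### A.3 Proof of Theorem 3

Let $\tilde X=\tilde RW$, where $\tilde R$ is a conditionally independent copy of $R$ given $W$. Write $L=\log R$, $\tilde L=\log\tilde R$ and $\Delta=L-\tilde L$.

The rank $U$ is independent of $\tilde X$. On $E\cap\{\Delta\le t\}$ we have $\psi(\tilde X)>ue^{-t}$. By (4),
$$\mathbb P(U\in B,\,E,\,\Delta\le t)\le|B|\,e^{\Lambda t}\,\mathbb P(E).$$
It remains to prove
$$\mathbb P(\Delta>t\mid E)\le Ke^{-dt^2/K}.\tag{A.3}$$
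We may assume $dt^2\ge1$, since otherwise the bound exceeds 1 for $K\ge2$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

**Case (a).** Fix the direction, and rescale the radius so that its log-concave conditional density has mode 1. Let $\Gamma$ be gamma with shape $d$ and rate $d-1$, which also has mode 1. The ratio of the conditional density of $R$ to the density of $\Gamma$ is log-concave and maximal at 1. Hence, for $s>0$,
$$\mathbb P(R>e^s\mid W)\le\mathbb P(\Gamma>e^s\mid\Gamma>1),\qquad\mathbb P(R<e^{-s}\mid W)\le\mathbb P(\Gamma<e^{-s}\mid\Gamma<1).$$
Both conditioning events have probability at least $c$, so Chernoff's inequality bounds both right sides by $C\exp\{-cd\min(s,s^2)\}$. The conditional median $\mu=\mu(W)$ of $L$ is therefore within $C/\sqrt d$ of the logarithm of the mode. On the original scale, this gives
$$\mathbb P(|L-\mu|>s\mid W)\le C\exp\{-cd\min(s,s^2)\}.\tag{A.4}$$

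If $\Delta>t$, then $\tilde L<\mu-t/2$ or $L>\mu+t/2$. By conditional independence and (A.4), the first event has probability at most $Ce^{-cdt^2}$ given $E$.

For the second event, put $s_k=2^{k-1}t$ for $k\ge0$. On $E\cap\{s_k<L-\mu\le2s_k\}$ we have $\psi(e^\mu W)>ue^{-2s_k}$. This last event depends only on $W$. By (4) and the definition of the median, its probability is at most $2e^{2\Lambda s_k}\mathbb P(E)$. Since $\min(s_k,s_k^2)\ge s_kt/2$, (A.4) gives
$$\mathbb P(L>\mu+t/2\mid E)\le C\sum_{k\ge0}\exp\{-s_k(cdt-2\Lambda)\}.$$
When $\Lambda\le dt/K$ and $K$ is large, this is at most $Ce^{-cdt^2}$. This proves (A.3).

**Case (b).** Write $X_j=h(Z_j)$ with $Z\sim N(0,\Sigma)$. The function $h$ is odd, and $h(z)=-\log[2\{1-\Phi(z)\}]$ for $z\ge0$. Let $H=h^{-1}$, applied componentwise, and put
$$\chi(x)=\tfrac12H(x)^\top\Sigma^{-1}H(x).$$
The idea is that dilation expands volume on the Gaussian scale at a rate proportional to $d$, whereas $\chi$ fluctuates only by order $\sqrt d$.

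*Step 1: the marginal transformation.* For $z\ge0$,
$$1/h'(z)=\int_0^\infty e^{-zy-y^2/2}\,dy.$$
Thus $h'$ is increasing and log-concave on $(0,\infty)$, and $h'(z)/z$ is decreasing there. It follows that
$$|x|H'(x)\le|H(x)|,\qquad|h(az)|\le a^2|h(z)|\quad(a\ge1).\tag{A.5}$$

Log-concavity gives $h'(y)\le h'(z)\exp\{-(z-y)h''(z)/h'(z)\}$. Integrating over $0<y<z$ yields $hh''<(h')^2$. The ratio $hh''/(h')^2$ tends to $0$ at the origin and to $1/2$ at infinity. So there is an absolute constant $\kappa\in(0,1)$ such that
$$\kappa\le1+xH''(x)/H'(x)\le1,\qquad x\ne0.$$
The conditional density of $L$ given $W=w$ therefore satisfies
$$p(\ell)\propto J(\ell)e^{-\chi(e^\ell w)},\qquad J(\ell)=\prod_{j=1}^de^\ell H'(e^\ell w_j),\qquad\kappa d\le(\log J)'\le d.\tag{A.6}$$
Take $K$ large enough that $\Lambda\le\kappa^2dt/64$ and $\beta\le\kappa dt/4$.

*Step 2: large values of $\chi(X)$.* For $\theta<1$ and $v\ge0$, a Gaussian change of scale gives
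$$\mathbb E\big[e^{\theta\chi(X)};\psi(X)>v\big]=(1-\theta)^{-d/2}\,\mathbb P\big[\psi\{h(Z/\sqrt{1-\theta})\}>v\big].\tag{A.7}$$
For $0<\theta<1$, monotonicity of $\psi$, (A.5) and (4) imply
$$\mathbb E(e^{\theta\chi(X)}\mid E)\le(1-\theta)^{-d/2-\Lambda}.$$
Take $\theta=\kappa t/16$, and use $-\log(1-\theta)\le\theta+\theta^2$ and $\Lambda\le\kappa dt/8$. Markov's inequality gives
$$\mathbb P\{\chi(X)>d/2+\kappa dt/4\mid E\}\le e^{-\kappa^2dt^2/256}.\tag{A.8}$$

*Step 3: small values of $\chi(\tilde X)$.* For $\theta<0$, the probability in (A.7) is at most $\mathbb P\{\psi(X)>v\}$. Taking $\theta=-2y/d$ with $y>0$ gives
$$\mathbb P\{\psi(X)>v,\ \chi(X)<d/2-y\}\le e^{-y^2/d}\,\mathbb P\{\psi(X)>v\}.$$
Put $t_k=2^kt$. On $E\cap\{t_k<\Delta\le2t_k\}$ we have $\psi(\tilde X)>ue^{-2t_k}$. Applying the last inequality to $\tilde X$ yields
$$\mathbb P\{\Delta>t,\ \chi(\tilde X)<d/2-\kappa d\Delta/4\mid E\}\le\sum_{k\ge0}e^{2\Lambda t_k-\kappa^2dt_k^2/16}\le Ce^{-\kappa^2dt^2/32}.\tag{A.9}$$

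*Step 4: the remaining event.* Fix $X$ with $\chi(X)\le d/2+\kappa dt/4$, so that $\chi(X)\le d$. We first bound $p(L)$. For $\ell\le L$, (A.5) gives
$$\|H(e^\ell W)-Z\|_2\le(L-\ell)\|Z\|_2.$$
Also $\|Z\|_2^2\le2d\chi(X)$, because the eigenvalues of $\Sigma$ are at most $d$. Hence
$$\chi(e^\ell W)^{1/2}\le\chi(X)^{1/2}\{1+(L-\ell)\sqrt{d/\lambda}\}.$$
For $0\le L-\ell\le\lambda^{1/2}d^{-3/2}$, it follows that $\chi(e^\ell W)\le\chi(X)+3$. On the same interval, $J(\ell)\ge J(L)/e$ by (A.6). Since $p$ integrates to one,
$$p(L)\le e^4d^{3/2}\lambda^{-1/2}.$$

If $s>t$ and $\chi(e^{-s}X)\ge d/2-\kappa ds/4$, then (A.6) gives $p(L-s)\le p(L)e^{-\kappa ds/2}$. Integrating over such $s$,
$$\mathbb P\{\Delta>t,\ \chi(\tilde X)\ge d/2-\kappa d\Delta/4\mid X\}\le C\sqrt{d/\lambda}\,e^{-\kappa dt/2}\le Ce^{-\kappa dt/4}.$$
The last inequality uses $\beta\le\kappa dt/4$ and $dt\ge\sqrt d$. Since $t\le1$, combining this bound with (A.8) and (A.9) proves (A.3). ∎

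### A.4 Proof of Corollary 1

Because $U$ is uniform, we always have
$$\mathbb P(\log T_{\rm rad}>x\mid E)\le Te^{-x}.\tag{A.10}$$
Also, $e^{-u}/2\le\mathbb P(E)\le de^{-u}/2$ gives $\log T-\log2\le u\le\log T+\log d$.

(i) Normalise $w$ so that $\|w\|_\infty=1$. For $0<\epsilon\le1$, put
$$I(\epsilon)=\int_0^\infty r^{d-1}\prod_jH'(rw_j)\,e^{-\epsilon\chi(rw)}\,dr.$$
We have $H'\le H'(0)$ and $\chi(rw)\ge H(r)^2/2\ge r/2-C$. Thus $I(\epsilon)\le(Cd/\epsilon)^d$. For $r\le\sqrt{\lambda/d}$, we have $\chi(rw)\le H'(0)^2/2$ and $H'(rw_j)\ge H'(1)$. Thus $I(1)\ge(c\lambda/d)^{d/2}$.

On $E$, every point of the ray beyond $X$ has $\chi\ge H(u)^2/2\sim u$. Hence, for fixed $\epsilon$,
$$\log T_{\rm rad}\ge(1-\epsilon)H(u)^2/2-\log\{I(\epsilon)/I(1)\}\ge\{1-\epsilon-o(1)\}\log T.$$
Together with (A.10), this proves (i).

For (ii) and (iii), we first show that $E$ has elasticity at most $u$, using an observation of Ylvisaker (1968). The density of $\max_{j\in A}Z_j$ at $z$ is
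$$\Phi'(z)\sum_{j\in A}\mathbb P\{Z_k-\Sigma_{jk}Z_j\le(1-\Sigma_{jk})z\ \text{ for all }k\in A\setminus\{j\}\}.$$
The sum is non-decreasing in $z$, so the hazard rate of this maximum is at most the standard normal hazard rate. The hazard rate of $\max_{j\in A}X_j$ is therefore at most 1 on $(0,\infty)$. This gives (4) with $\Lambda=u$.

(ii) For a fixed $y\ge K$, let $t=y/\sqrt d+Ku/d$. If $t\le1$, then (5) gives
$$\mathbb P(\log T_{\rm rad}>ut+y\mid E)\le e^{-y}+Ke^{-y^2/K},\qquad ut\le(y+K)(1+u^2/d).$$
If $t>1$, then $d<4y^2$ or $u>d/(2K)$. In either case $\log T\le C_y(1+u^2/d)$, and (A.10) applies. Since $y$ is arbitrary, $\log T_{\rm rad}=O_P(1+u^2/d)$. Finally, $u^2/d\le2\log^2T/d+C$.

(iii) Here $u=o(\sqrt d)$. For a fixed $y\ge2K$, apply (5) with $t=y/\sqrt d$. The upper limit of the total variation distance is at most $Ke^{-y^2/K}$. Now let $y\to\infty$. ∎

### A.5 Proof of Theorem 4

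Each site has a neighbourhood on which $\inf V>0$ with positive probability. Compactness therefore gives $\inf Z>0$ almost surely. Since $\mathbb E\sup V<\infty$, only finitely many functions $V_i/\Gamma_i$ exceed any given positive level. Hence $X$ is continuous and $1\le N_A\le N_{\mathcal D}<\infty$.

*Step 1: the gamma law.* For points $(y_i,v_i)$, $i\le k$, put $x=\min_iy_i/v_i$ on $A$. Let $I$ indicate that $x$ is finite on $A$ and that each $y_i/v_i$ equals $x$ somewhere on $A$.

These are exactly the contributing points of the process if and only if $I=1$ and every other point $(y,v)$ satisfies $y>\sup_Axv$. The excluded region has intensity measure $g_A(x)$. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) gives, for measurable $\Psi\ge0$,
$$\mathbb E\{\Psi(X_A);N_A=k\}=\frac1{k!}\int\Psi(x)\,I\,e^{-g_A(x)}\prod_{i=1}^kdy_i\,\mathbb P_V(dv_i).$$
As functions of $(y_1,\dots,y_k)$, $x$ is 1-homogeneous and $I$ is 0-homogeneous. Use polar coordinates in these variables, with radius $r=g_A(x)$. The right side takes the form
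$$\iint\Psi(rw)\,r^{k-1}e^{-r}\,dr\,\nu_k(dw)$$
for a measure $\nu_k$ that does not depend on $\Psi$. This proves the first assertion of (i).

*Step 2: exponential moments.* Fix $\epsilon>0$. Partition $\mathcal D$ into finitely many cells $D_l$ of diameter at most $\delta$. Let $x\ge0$ be continuous with $g_{\mathcal D}(x)=1$, so that $\sup x\le1$. Let $x_l$ be $\sup_{D_l}x$ rounded down to a multiple of $\delta$, and define
$$\eta_x(v)=\max_l\Big(x_l\inf_{D_l}v\Big).$$
If $\omega_v$ is the modulus of continuity of $v$, then
$$\eta_x(v)\le\sup xv\le\eta_x(v)+\delta\sup v+\omega_v(\delta).$$
By dominated convergence, we can choose $\delta$ so that $\mathbb E\eta_x(V)\ge1-\epsilon$ for all such $x$. As $x$ varies, there are only finitely many functions $\eta_x$, say $C_\epsilon$.

Suppose that $R_{\mathcal D}>r$, and take $x=W_{\mathcal D}$. Every Poisson point satisfies $\Gamma_i\ge\sup XV_i\ge r\eta_x(V_i)$. So one of $C_\epsilon$ deterministic regions, each of intensity measure at least $(1-\epsilon)r$, is empty. Therefore
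$$\mathbb P(R_{\mathcal D}>r)\le C_\epsilon e^{-(1-\epsilon)r}.$$
By Step 1, $\mathbb Ec^{N_{\mathcal D}}=\mathbb E\exp\{(1-1/c)R_{\mathcal D}\}$, which is finite for every $c>1$. This completes (i).

*Step 3: the conditional hazard rate.* By Step 1, the survival function of $R_A$ given $W_A$ is
$$\bar F(r)=e^{-r}B(r),\qquad B(r)=\sum_{j\ge0}\mathbb P(N_A>j\mid W_A)\frac{r^j}{j!}.$$
Fix $c>1$ and put $M=\mathbb E(c^{N_{\mathcal D}}\mid W_A)$. By Jensen's inequality and Step 2, every moment of $M$ is bounded uniformly in $A$. Markov's inequality gives $\mathbb P(N_A>j\mid W_A)\le Mc^{-j}$, so
$$e^{-r}\le\bar F(r)\le Me^{-(1-1/c)r}.\tag{A.11}$$

The function $y\mapsto\log B(e^y)$ is convex, non-decreasing and non-negative. Thus
$$0\le rB'(r)/B(r)\le\log B(er)\le\log M+er/c.$$
The hazard rate $a=1-B'/B$ consequently satisfies
$$1-e/c-(\log M)/r\le a(r)\le1.\tag{A.12}$$

*Step 4: proof of (ii).* By (A.11),
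$$\log n\le b_n\le(\log n+\log M)/(1-1/c).$$
Since $c$ is arbitrary, this proves the assertion about $b_n$.

With respect to $dz\,\mathbb P_{W_A}(dw)$, the mean measure of the point process has density
$$a(b_n+z)\exp\Big\{-\int_0^za(b_n+y)\,dy\Big\}.$$
Fix $z_1>|z_0|$ and let $\log n>z_1$. By (A.12), on $|z|\le z_1$ this density differs from $e^{-z}$ by at most
$$e^{z_1}(1+z_1)\Big(\frac ec+\frac{\log M}{\log n-z_1}\Big).$$
The same bound holds for the difference between $e^{-z_1}$ and the conditional mass beyond $z_1$. Take expectations, and let $n$, $c$ and $z_1$ tend to infinity in that order. The total variation distance between the mean measures on $\{z>z_0\}$ then tends to zero, uniformly in $A$.

Each observation falls in this region with probability at most $e^{|z_0|}/n$. The usual Bernoulli–Poisson coupling places the point process within total variation distance $e^{2|z_0|}/n$ of the Poisson process with the same mean measure. The distance between two Poisson processes is at most the total variation norm of the difference of their intensities. This proves (ii).

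*Step 5: proof of (iii).* Let $x$ be a value of $X_A$ for which $E$ occurs. Since $E$ is increasing,
$$1/T\ge\mathbb P(X_A\ge x)=e^{-g_A(x)}.$$
So $R_A\ge\log T$ on $E$, and (A.11) gives
$$\log T_{\rm rad}\ge(1-1/c)\log T-\log M.$$
For $\epsilon>0$ and $p>1/\epsilon$, we have $\mathbb P(M>T^\epsilon\mid E)\le T^{1-p\epsilon}\mathbb EM^p\to0$, uniformly in $A$ and $E$. Since $c$ and $\epsilon$ are arbitrary, this gives the lower bound. The upper bound follows from (A.10), which holds for any event of probability $1/T$. ∎

### A.6 Proof of Corollary 2

The directions of $aZ^p$ and $1/Z$ generate the same $\sigma$-field, and their values at a site are in one-to-one correspondence. So $aZ^p$ is radially diffuse by Theorem 4(i).

Conversely, put $H=h^{-1}$ and repeat the argument of A.2. Here $S=\tilde S=1$. By (A.2) and analyticity, the random ratio $c$ belongs almost surely to
$$\mathcal C=\{c>0:\ cH'(cx)=H'(x)\text{ for all }x>0\}.$$
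This is a closed subgroup of the multiplicative group $(0,\infty)$, so it is either countable or the whole group. If $h(\log Z)$ is radially diffuse, the law of $c$ has no atoms. Hence $\mathcal C=(0,\infty)$. Then $xH'(x)$ is constant, and so $h(y)=ae^{py}$. ∎
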